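\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage{hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}{\frac1N\sum_{i\in[N]}}

\title{Long-run behavior of fully heterogeneous stochastic systems\\ on expanders, without a global attractor}
\author{Claude}
\date{Autonomous unpublished manuscript}

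\begin{document}
\maketitle

\begin{abstract}
Steady-state guarantees for heterogeneous mean-field models usually need a global attractor and a network whose degree diverges. We remove both requirements on expander networks. We consider $N$ finite-state Markov arms, all with different parameters, that interact through a few aggregate loads and through a good expander whose degree may stay \emph{bounded}. The mean-field model then has a bias that does not vanish with $N$, and such a bias could in principle create traps that last for exponential time. We prove that it does not. Each stable mean-field equilibrium corresponds to exactly one phase of the stochastic system, and each unstable equilibrium is left in $O(\log N)$ time. If the mean-field model has no other recurrent behavior, then from \emph{every} initial state the system approaches a mixture of these phases in total variation in $O(\log N)$ time, and its steady state is exponentially close to such a mixture. Neither reversibility nor monotonicity is assumed. The main tool needs no stability at all: up to noise of order $\widetilde O(1/\sqrt N)$, the aggregate loads obey a closed deterministic equation that is close to the mean-field equation in Lipschitz norm.
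\end{abstract}

\tableofcontents

\section{Introduction}

The components of a large stochastic system are rarely identical. When all $N$ components, or \emph{arms}, have their own parameters, the fractions of arms in each state no longer form a Markov chain. Zhang, Hong and Wang \cite{ZHW} overcame this obstacle for weakly-coupled Markov decision processes (WCMDPs) by projecting the system state onto feature vectors that predict future rewards and costs. They suggested that such projections could support a steady-state theory of more general heterogeneous systems. This paper develops such a theory.

In a WCMDP the arms move independently given their actions. In load balancing, random access and epidemics, the transition rates of an arm depend on the other arms. This creates two difficulties.

The first is \emph{feedback}. The mean-field model can have several equilibria, some stable and some unstable. The usual response is to assume a global attractor \cite{WW,Ying15}. In control problems this assumption can be avoided by designing the policy \cite{HXCW,ZHW}, but that option is not available when the dynamics are given.

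The second is \emph{sparsity}. Each arm typically sees $d$ neighbors, where $d$ does not grow with $N$. The mean-field model then has a small constant bias, while the noise in population averages is of order $1/\sqrt N$. In the long run the bias dominates the noise. For example, $\dot z=z$ and $\dot z=z-2\lambda\tanh(z/\lambda)$ differ by at most $2\lambda$. With noise of size $1/\sqrt N$, the first leaves the origin in time $O(\log N)$, and the second stays for time $e^{\Theta(\lambda^2N)}$. So a bound on the size of the mean-field error cannot tell us how many long-lived regimes the system has, or how soon it finds one.

\paragraph{Our contribution.}
We study fully heterogeneous arms whose rates depend on $K$ aggregate loads and on local deviations from those loads. The deviations are generated by a matrix of operator norm at most $\lambda$. On a $d$-regular graph, $\lambda$ is the second largest absolute eigenvalue of the normalized adjacency matrix. All results hold when $\lambda$ is below a constant \emph{independent of $N$}.
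\begin{itemize}[leftmargin=1.5em]
\item With no stability assumption, the loads satisfy a closed $K$-dimensional equation with fading memory, up to an error $\widetilde O(1/\sqrt N)$. This equation differs from the mean-field equation by $O(\lambda)$ in value \emph{and in Lipschitz constant} (Theorem~\ref{thm:closure}).
\item Each stable equilibrium carries one phase, which attracts nearby states in time $O(\log N)$ and lasts for time $e^{\Omega(N)}$. Each unstable equilibrium is left in time $O(\log N)$ (Theorem~\ref{thm:local}). Stability is decided by the zeros of a $K\times K$ determinant.
\item If the mean-field model has no other recurrent behavior, then from every initial state the law of the whole system approaches a mixture of the phases in time $O(\log N)$. The steady state is within $e^{-\Omega(N)}$ of such a mixture (Theorem~\ref{thm:global}).
\end{itemize}

\paragraph{Technical novelty.}
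We cut the feedback loop by replacing the aggregate load with a deterministic input. The resulting \emph{driven system} contracts gradients of arbitrary observables, and its response to the input is governed by the feature vectors of \cite{ZHW}. We then close the loop by a change of measure. The random load can be tracked at the scale of its noise by a family of deterministic paths whose size does not depend on $N$, so a union bound transfers estimates from the driven systems to the original one. This separates the bias, which is deterministic and regular, from the noise.

\paragraph{Related work.}
For homogeneous systems with all-to-all interaction, the long-run picture is classical. Steady states concentrate on recurrent sets of the mean-field model \cite{Ben,BLB}, error rates are known under a global attractor \cite{Ying15}, and small noise leaves a hyperbolic saddle in logarithmic time \cite{Kif}.

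For heterogeneous systems, finite-time accuracy is proved in \cite{AG} for dense interactions and in \cite{SK,KR} on networks. Ying \cite{Ying26a} proves an $O(1/N)$ steady-state mean-square error for agents sampled from a population, under mean-field stability together with a uniform robustness condition; \cite{Ying26b} gives a second-order approximation. For diffusions on networks, \cite{LYZ} obtains uniform-in-time entropy bounds under log-Sobolev assumptions, and \cite{Cop} treats long times for Kuramoto oscillators on graphs of diverging degree.

With bounded degree and several equilibria, the results we know concern reversible spin systems. Gheissari and Sinclair \cite{GS} prove rapid mixing of low-temperature Ising dynamics on random regular graphs from the ground states. Gheissari, Sly and Sohn \cite{GSS} allow initial states with a macroscopic bias; see also \cite{LS}. These papers reach degrees and temperatures that we do not. Our results allow every initial state and general heterogeneous, non-reversible arms.

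Several ideas in the proofs have earlier sources. Splitting an interaction into a low-rank part and a part of small norm is used for sampling Ising measures in \cite{KLR}. Commuting a gradient with a generator is the method of Bakry and \'Emery \cite{BE}. Reducing a system to a few modes with memory, and comparing laws by Girsanov's theorem, comes from work on the Navier--Stokes equations \cite{FP,EMS}.

\paragraph{General notation.}
Let $[N]=\{1,\dots,N\}$. We write $|\cdot|$ for the Euclidean norm in fixed dimension, and $\|\cdot\|$ for Euclidean and operator norms in dimensions that grow with $N$. Distributions are row vectors, functions are column vectors, and $e_a$ is the point mass at $a$. A \emph{path} is a bounded c\`adl\`ag function of time with values in $\R^K$. For functions on $[0,\infty)$, $k*D$ is the convolution and $\hat k(w)=\int_0^\infty e^{-wt}k(t)\,dt$. The positive constants $C$ and $\gamma$ may change from line to line. They depend only on the parameters $|\Sp|,K,L$ below, and on the population $\nu$ when one is fixed.

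\section{Problem setup}

There are $N\ge2$ arms with a common finite state space $\Sp$, evolving in continuous time. Arm $i$ has a cost function $c_i\colon\Sp\to\R^K$ with $|c_i(a)|\le1$. Let $B$ be a real $N\times N$ matrix with $\|B\|\le\lambda\le1$. In system state $s\in\Sp^N$, the \emph{load} and the \emph{local deviation} at arm $i$ are
\begin{equation}\label{eq:loads}
Z(s)=\frac1N\sum_{j\in[N]}c_j(s_j),\qquad Y_i(s)=\sum_{j\in[N]}B_{ij}c_j(s_j),\qquad\text{so that}\quad\avg|Y_i(s)|^2\le\lambda^2 .
\end{equation}
Arm $i$ jumps according to the generator matrix $Q_i(Z(s),Y_i(s))$. The pairs $(Q_i,c_i)$ can all be distinct. We write $S_t$ for the system state, $P_t$ for its semigroup, $Z_t=Z(S_t)$, and $Q_i(z)=Q_i(z,0)$. We set $Z_t=Z_0$ for $t<0$.

\begin{assumption}\label{ass:reg}
There is a constant $L\ge1$ with the following property. For each $i$ and $a\ne b$, the rate $(z,y)\mapsto Q_i(z,y)(a,b)$ on $\R^{2K}$ is either identically zero, or takes values in $[1/L,L]$ and has a gradient that is bounded by $L$ and $L$-Lipschitz. For each $i$, the nonzero rates form a strongly connected graph on $\Sp$.
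\end{assumption}

Assumption~\ref{ass:reg} is in force throughout. It makes $S_t$ irreducible, with a unique stationary distribution $\pi$. It also makes each arm mix under any sequence of inputs. Indeed, let $U(u,t)$ be the transition matrix of a chain on $\Sp$ whose generator at each time is some value of $Q_i$. The entries of $U(t,t+1)$ are bounded below by a positive constant, so
\begin{equation}\label{eq:forget}
|\xi U(u,t)|\le Ce^{-\gamma(t-u)}|\xi|\qquad\text{for every row vector $\xi$ with zero sum.}
\end{equation}

\paragraph{Networks.}
Take a $d$-regular graph with adjacency matrix $A$, and let $B=A/d-\mathbf 1\mathbf 1^\top/N$. Then $Z+Y_i$ is the average cost of the neighbors of $i$. For a random $d$-regular graph, $\lambda=O(1/\sqrt d)$ with high probability \cite{Fri}. The case $B=0$ is all-to-all interaction. In general $B$ need not be symmetric or sparse.

\paragraph{Projections and gradients.}
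A \emph{feature} is a family $g=(g_i)_{i\in[N]}$ of functions on $\Sp$ bounded by $1$. The \emph{projection} of $s$ onto $g$ is $f_g(s)=\frac1N\sum_ig_i(s_i)$. The reward per arm and the coordinates of $Z$ are examples.

Let $s^{i\to a}$ be $s$ with its $i$th coordinate set to $a$. For $f\colon\Sp^N\to\R$, let $\nabla_if(s)\in\R^{\Sp}$ be the vector $(f(s^{i\to a}))_{a\in\Sp}$ minus its average. It does not depend on $s_i$. Put $\nabla f=(\nabla_if)_{i\in[N]}$ and $\Lip(f)=\max_s\|\nabla f(s)\|$. Projections satisfy $\Lip(f_g)\le C/\sqrt N$. Statements about scalar functions are applied to vector-valued ones coordinatewise.

\paragraph{Mean-field equation.}
The \emph{type} of arm $i$ is $\theta_i=(Q_i(\cdot,0),c_i)$. The distance between two types is the $C^1$ distance between their rates on the unit ball plus the distance between their costs. A \emph{population} is a probability distribution $\nu$ on the types allowed by Assumption~\ref{ass:reg}. Let $\omega$ be the Wasserstein-1 distance between $\nu$ and the empirical distribution of $\theta_1,\dots,\theta_N$. The system is \emph{$\eps$-close to $\nu$} if $\max\{\lambda,\omega,1/N\}\le\eps$. The types form a compact space, so every sequence of systems has a subsequence with a limiting population. The placement of the arms on the network is arbitrary.

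For a path $\zeta$ on $\R$, let $x^\zeta_\theta(t)$ be the law at time $t$ of an arm with generator $Q_\theta(\zeta_u)$ at time $u$, started at time $-\infty$. It is well defined by \eqref{eq:forget}. The mean-field equation is
\begin{equation}\label{eq:mf}
\zeta_t=\Phi_t(\zeta)\triangleq\int x_\theta^\zeta(t)\,c_\theta\,\nu(d\theta),\qquad t\in\R .
\end{equation}

\paragraph{Equilibria.}
An \emph{equilibrium} is a constant solution $z$ of \eqref{eq:mf}. Let $\mu_\theta(z)$ be the stationary distribution of $Q_\theta(z)$, and write $\mu_i=\mu_{\theta_i}(z)$. The linearization of \eqref{eq:mf} at $z$ has the $K\times K$ kernel
\[
k(t)v=\int\mu_\theta(z)\,\partial_zQ_\theta(z)[v]\,e^{tQ_\theta(z)}c_\theta\,\nu(d\theta),\qquad v\in\R^K,
\]
and $|k(t)|\le Ce^{-\gamma t}$ by \eqref{eq:forget}. We call $z$ \emph{stable} if $\det(I-\hat k(w))$ has no zero with $\re w\ge0$, and \emph{unstable} if it has a zero with $\re w>0$.

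We measure the distance from a system state to $z$ by an unweighted, continuous-time form of the projection-based Lyapunov function of \cite{ZHW}:
\[
h_z(s)=\sup_{u\ge0}\Big|\avg e_{s_i}e^{uQ_i(z)}c_i-z\Big|,\qquad\Omega_z(r)=\{s:h_z(s)\le r\}.
\]
Note that $h_z(s)\ge|Z(s)-z|$.

\section{Driven systems}

Given a deterministic path $\zeta$, the \emph{system driven by $\zeta$} is the chain in which arm $i$ jumps according to $Q_i(\zeta_t,Y_i(s))$. It keeps all the network interactions and drops only the feedback through $Z$. We write $\E^\zeta_s$ and $P^\zeta_{u,t}$ for its expectation and transition operators.

Let $U_i^\zeta(u,t)$ be the transition matrix of one arm with generator $Q_i(\zeta_\cdot,0)$. For a fixed initial state $s$, define the \emph{response} and the \emph{mean-field response}
\[
F^f_t(\zeta)=\E^\zeta_s[f(S_t)],\qquad M^g_t(\zeta)=\avg e_{s_i}U_i^\zeta(0,t)\,g_i .
\]
We omit the superscripts when $f=Z$ and $g=c$. Both are deterministic functionals of $(\zeta_u)_{u<t}$. The random variable $F^f_t(Z)$ is the functional evaluated at the load path of the original system; it is not defined as a conditional expectation.

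\section{Main results and technical overview}

Our first result makes no assumption on the mean-field dynamics. It covers systems with limit cycles or chaos.

\begin{theorem}[Closure]\label{thm:closure}
There is $\lambda_0>0$, depending only on $|\Sp|,K,L$, such that the following holds for $\lambda\le\lambda_0$. For each path $\zeta$ on $\R$, the driven system started at time $-\infty$ has a well-defined law $\Pi^\zeta_t$ at time $t$.
\begin{enumerate}[label=(\alph*)]
\item For the original system, every initial state, every $f$, and every $t\ge C\log N$,
\[
\E\big[(f(S_t)-\Pi_t^Zf)^2\big]^{1/2}\le C(\log N)^6\,\Lip(f).
\]
\item For every feature $g$, the bias $\beta_t(\zeta)=\Pi^\zeta_tf_g-\frac1N\sum_ix^\zeta_{\theta_i}(t)g_i$ satisfies
\[
|\beta_t(\zeta)|\le C\lambda,\qquad|\beta_t(\zeta')-\beta_t(\zeta)|\le C\lambda\int_{-\infty}^te^{-\gamma(t-u)}|\zeta'_u-\zeta_u|\,du .
\]
\end{enumerate}
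\end{theorem}

Thus the history of the $K$ loads determines every projection up to $\widetilde O(1/\sqrt N)$. Taking $f=Z$ gives a closed equation for the loads.

\begin{theorem}[Stable and unstable equilibria]\label{thm:local}
Let $z$ be an equilibrium of a population $\nu$. There are $\eps_0,r>0$ such that the following holds for every system that is $\eps_0$-close to $\nu$.
\begin{enumerate}[label=(\alph*)]
\item If $z$ is stable, there is a distribution $\pi_z$ on $\Sp^N$, called the \emph{phase} of $z$, such that
\begin{equation}\label{eq:phase}
\|P_t(s,\cdot)-\pi_z\|_{\TV}\le CNe^{-\gamma t}+C(1+t)e^{-\gamma N}\qquad\text{for all }s\in\Omega_z(r),\ t\ge0 .
\end{equation}
Moreover, $\Var_{\pi_z}(f)\le C\Lip(f)^2$ for every $f$, and for every feature $g$,
\begin{equation}\label{eq:acc}
\Big|\pi_zf_g-\avg\mu_ig_i\Big|\le C\Big(\lambda+\frac1{\sqrt N}+\Delta_z\Big),\qquad\Delta_z\triangleq\Big|\avg\mu_ic_i-z\Big| .
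\end{equation}
\item If $z$ is unstable, then for every initial state and every $t\ge0$,
\[
\PP\big(|Z_u-z|\le r\text{ for all }u\in[0,t]\big)\le2e^{-\gamma t/\log N}.
\]
\end{enumerate}
The constants may depend on $z$.
\end{theorem}

The term $\Delta_z$ is the sampling error of the population. It is $O(1/\sqrt N)$ in root mean square when the types are drawn independently from $\nu$.

To describe the system from every initial state, we exclude cycles from the mean-field model.

\begin{assumption}\label{ass:morse}
Equation \eqref{eq:mf} has finitely many equilibria, and each is stable or unstable. They can be numbered $z_1,\dots,z_m$ so that every nonconstant solution tends to some $z_j$ as $t\to-\infty$ and to some $z_i$ with $i<j$ as $t\to\infty$.
\end{assumption}

The usual assumption of a locally stable uniform global attractor gives the case $m=1$.

\begin{theorem}[Long-run behavior]\label{thm:global}
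Let $\nu$ satisfy Assumption~\ref{ass:morse}. There is $\eps_0>0$ such that the following holds for every system that is $\eps_0$-close to $\nu$. For every $s\in\Sp^N$ there is a probability vector $(p_z(s))$, indexed by the stable equilibria, such that
\begin{equation}\label{eq:global}
\Big\|P_t(s,\cdot)-\sum_{z\textnormal{ stable}}p_z(s)\,\pi_z\Big\|_{\TV}\le Ce^{-\gamma t/\log N}+C(1+t)e^{-\gamma N}\qquad\text{for all }t\ge0 .
\end{equation}
The stationary distribution $\pi$ is within $Ce^{-\gamma N}$ in total variation of a mixture of the phases $\pi_z$.
\end{theorem}

In particular, if only one equilibrium is stable, the mixing time is $O(\log N)$ and \eqref{eq:acc} holds in steady state, even when unstable equilibria are present. The time scale $\log N$ cannot be improved in general, since independent arms already need it.

\begin{remark}[Scope]
The results concern given dynamics with smooth rates. They do not cover hard budget constraints or strict priority rules. The threshold $\eps_0$ is not explicit, and we have not optimized the power of $\log N$ in Theorem~\ref{thm:closure}. We do not compute the stationary weights of the phases, and Theorem~\ref{thm:global} does not cover limit cycles.
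\end{remark}

\subsection*{Technical overview}

\paragraph{General framework.}
Changing one arm affects its neighbors, and the total effect $\sum_i|B_{ij}|$ is not small. A coupling that counts disagreements therefore need not contract. We instead follow the gradient of an observable in the Euclidean norm. The network then enters through $\|B\|$ and through second differences, and the second differences are absorbed by the noise of the chain. What remains is a linear equation with a block-diagonal part and a part of rank at most $K$ (Lemma~\ref{lem:grad}). In a driven system only the block-diagonal part is present, and it contracts.

\paragraph{Key challenge: leaving an unstable equilibrium.}
The bias moves the true saddle by an unknown amount, possibly much larger than $1/\sqrt N$. So the distance to the mean-field equilibrium is not a useful measure of progress. We compare two copies of the system instead, and give one of them a kick of size $a/\sqrt N$. The kick changes the law by a likelihood ratio with bounded second moment. By closure, both copies obey the same deterministic equation up to noise, so the bias almost cancels in their difference. The difference then grows exponentially, and one of the two copies must leave.

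\section{Examples}

Assumption~\ref{ass:morse} holds for a broad class of populations with a potential. The arms may have different speeds and transition graphs, and need not be reversible.

\begin{proposition}
Suppose there are a $C^2$ function $\Psi$ and distributions $p_\theta$ such that $\mu_\theta(z)(a)\propto p_\theta(a)\exp\langle\nabla\Psi(z),c_\theta(a)\rangle$ for $|z|\le1$. If there are finitely many equilibria and each is stable or unstable, then Assumption~\ref{ass:morse} holds.
\end{proposition}

\begin{proof}
Along a solution, let $H(t)=\int\mathrm{KL}(x^\zeta_\theta(t)\,\|\,p_\theta)\,d\nu-\Psi(\zeta_t)$. This is bounded, because the entries of $\mu_\theta$, and hence those of $p_\theta$, are bounded below. Put $\rho_\theta=x_\theta^\zeta(t)/\mu_\theta(\zeta_t)$. Stationarity of $\mu_\theta$ and strong connectivity give
\[
\dot H=\int x_\theta^\zeta Q_\theta\log\rho_\theta\,d\nu\le-\int\sum_{a\ne b}\mu_\theta(a)Q_\theta(a,b)\Big(\sqrt{\rho_\theta(a)}-\sqrt{\rho_\theta(b)}\Big)^2d\nu\le-\gamma\int|x^\zeta_\theta(t)-\mu_\theta(\zeta_t)|^2d\nu .
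\]
The last integral is Lipschitz and integrable in $t$, so it tends to zero as $t\to\pm\infty$. Hence $\zeta_t$ tends to an equilibrium at each end, and $H$ tends to its value at that equilibrium. The two values differ unless $\zeta$ is constant. Number the equilibria by increasing $H$.
\end{proof}

The next example shows what the results give for identical arms. In the Ising Glauber dynamics on a $d$-regular graph with coupling $\beta/d$, each spin is resampled at rate one. Its new value has mean $\tanh(\beta y)$, where $y$ is the average of the neighboring spins.

\begin{corollary}
For every $\beta>1$ there is $\eps_0>0$ such that the following holds on every regular graph with $\lambda,1/N\le\eps_0$. Started from independent uniform spins, the dynamics satisfies
\[
\|\mathrm{Law}(S_t)-\pi\|_{\TV}\le Ce^{-\gamma t/\log N}+Ce^{-\gamma N}.
\]
\end{corollary}

\begin{proof}
Take $c_i(a)=a\in\{\pm1\}$, and clip $Z+Y_i$ smoothly outside $[-1,1]$ so that Assumption~\ref{ass:reg} holds. The solutions of \eqref{eq:mf} are the bounded solutions of $\dot\zeta=-\zeta+\tanh(\beta\zeta)$, and $\hat k(w)=\beta(1-z^2)/(1+w)$. So $0$ is unstable, the two other equilibria $\pm z_*$ are stable, and Assumption~\ref{ass:morse} holds. By Theorem~\ref{thm:global}, both $\mathrm{Law}(S_t)$ and $\pi$ are close to mixtures of the two phases. Both give $Z$ mean zero, by symmetry. By \eqref{eq:acc}, the means of $Z$ in the two phases differ by at least $z_*$. So the weights of the two mixtures agree up to a constant times the right side of \eqref{eq:global}. This proves the claim for $t\le N^2$, and the distance to $\pi$ is nonincreasing in $t$.
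\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AG} S. Allmeier and N. Gast. Mean field and refined mean field approximations for heterogeneous systems: It works! \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 6(1), 2022.
\bibitem{BE} D. Bakry and M. \'Emery. Diffusions hypercontractives. \emph{S\'eminaire de Probabilit\'es XIX}, 1985.
\bibitem{Ben} M. Bena\"im. Recursive algorithms, urn processes and chaining number of chain recurrent sets. \emph{Ergodic Theory Dynam. Systems}, 18, 1998.
\bibitem{BLB} M. Bena\"im and J.-Y. Le Boudec. A class of mean field interaction models for computer and communication systems. \emph{Perform. Eval.}, 65, 2008.
\bibitem{Cop} F. Coppini. Long time dynamics for interacting oscillators on graphs. \emph{Ann. Appl. Probab.}, 32, 2022.
\bibitem{EMS} W. E, J. C. Mattingly, and Ya. Sinai. Gibbsian dynamics and ergodicity for the stochastically forced Navier--Stokes equation. \emph{Comm. Math. Phys.}, 224, 2001.
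\bibitem{FP} C. Foias and G. Prodi. Sur le comportement global des solutions non-stationnaires des \'equations de Navier--Stokes en dimension 2. \emph{Rend. Sem. Mat. Univ. Padova}, 39, 1967.
\bibitem{Fri} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.}, 195, 2008.
\bibitem{GS} R. Gheissari and A. Sinclair. Low-temperature Ising dynamics with random initializations. In \emph{STOC}, 2022.
\bibitem{GSS} R. Gheissari, A. Sly, and Y. Sohn. Rapid phase ordering for Ising and Potts dynamics on random regular graphs. Preprint, 2025.
\bibitem{GLS} G. Gripenberg, S.-O. Londen, and O. Staffans. \emph{Volterra Integral and Functional Equations}. Cambridge University Press, 1990.
\bibitem{HXCW} Y. Hong, Q. Xie, Y. Chen, and W. Wang. Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits. \emph{Math. Oper. Res.}, 2025.
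\bibitem{KR} D. Keliger and B. R\'ath. Concentration and mean field approximation results for Markov processes on large networks. arXiv:2408.16908, 2024.
\bibitem{Kif} Y. Kifer. The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. \emph{Israel J. Math.}, 40, 1981.
\bibitem{KLR} F. Koehler, H. Lee, and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. In \emph{COLT}, 2022.
\bibitem{LYZ} D. Lacker, L. C. Yeung, and F. Zhou. Quantitative propagation of chaos for non-exchangeable diffusions via first-passage percolation. arXiv:2409.08882, 2024.
\bibitem{LS} Z. Li and A. Sly. Improved rapid phase ordering for Ising and Potts dynamics on random regular graphs. arXiv:2610.27673, 2026.
\bibitem{SK} A. Sridhar and S. Kar. Mean-field approximations for stochastic population processes with heterogeneous interactions. arXiv:2101.09644, 2021.
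\bibitem{vdG} S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Ann. Statist.}, 23, 1995.
\bibitem{WW} R. R. Weber and G. Weiss. On an index policy for restless bandits. \emph{J. Appl. Probab.}, 27(3), 1990.
\bibitem{Ying15} L. Ying. On the rate of convergence of mean-field models: Stein's method meets the perturbation theory. arXiv:1510.00761, 2015.
\bibitem{Ying26a} L. Ying. Steady-state approximation error of heterogeneous mean-field models. arXiv:2606.09022, 2026.
\bibitem{Ying26b} L. Ying. Second-order steady-state approximation of heterogeneous mean-field models. arXiv:2611.24123, 2026.
\bibitem{ZHW} X. Zhang, Y. Hong, and W. Wang. Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072, 2025.
\end{thebibliography}

\appendix

\section{Preliminaries}

We use the following facts.

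\begin{enumerate}[label=(\textbf{F\arabic*}),leftmargin=3em]
\item\label{f:pert} \emph{Perturbation.} Let $U,U'$ be single-arm transition matrices as in \eqref{eq:forget}, with generators $Q_v,Q_v'$ at time $v$. Then $(U'-U)(u,t)=\int_u^tU'(u,v)(Q'_v-Q_v)U(v,t)\,dv$. So for a distribution $x$ and a zero-sum vector $\xi$,
\[
|x(U'-U)(u,t)|\le C\!\int_u^t\!e^{-\gamma(t-v)}|Q'_v-Q_v|\,dv,\qquad|\xi(U'-U)(u,t)|\le Ce^{-\gamma(t-u)}|\xi|\!\int_u^t\!|Q'_v-Q_v|\,dv .
\]
Hence replacing $\nu$ by the empirical distribution of types changes $k(t)$ by at most $C\omega e^{-\gamma t}$, and $\Delta_z\le C\omega$. Also $|M_t(\zeta)-\Phi_t(\zeta)|\le C(\omega+e^{-\gamma t})$ for paths in the unit ball.

\item\label{f:bern} \emph{Bernstein's inequality} \cite[Lemma 2.1]{vdG}. Suppose a martingale starts at $0$, has jumps at most $b$, and has predictable quadratic variation at most $v$. Then its absolute value reaches $x$ with probability at most $2\exp(-x^2/(2v+2bx))$.

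\item\label{f:gir} \emph{Change of measure.} Let $\PP$ and $\PP'$ be the laws of two systems with the same initial state that differ only in the first argument of the $Q_i$. Suppose these arguments differ by at most $a/\sqrt N$ during a time interval of length $T$, and agree otherwise, up to a bounded stopping time. Then for events $\mathcal E$ determined by that stopping time,
\[
\PP'(\mathcal E)\le e^{Ca^2T}\,\PP(\mathcal E)^{1/2}.
\]
Indeed, let $\Lambda$ be the Girsanov likelihood ratio for rates $q,q'$. Then $\Lambda^2\exp(-\int\sum(q'-q)^2/q)$ is a $\PP$-martingale, and $\sum(q'-q)^2/q\le Ca^2$ by Assumption~\ref{ass:reg}. Apply Cauchy--Schwarz.

\item\label{f:int} \emph{Interpolation.} Given $s,s'$, let $\Sigma^\alpha$ have independent coordinates, equal to $s'_i$ with probability $\alpha$ and to $s_i$ otherwise. Differentiating $\E f(\Sigma^\alpha)$ in $\alpha$ gives $|f(s')-f(s)|\le\sqrt{2N}\sup_\alpha\E\|\nabla f(\Sigma^\alpha)\|$.

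\item\label{f:avg} \emph{Averages.} Let $\psi(s)=\frac1N\sum_i\psi_i(s_i,Z(s),Y_i(s))$, where the $\psi_i$, their gradients, and the Lipschitz constants of their gradients are bounded by $1$. Then $\Lip(\psi)\le C/\sqrt N$. If the $\psi_i$ do not depend on $z$ and vanish at $y=0$, then $|\psi|\le C\lambda$ and $\Lip(\psi)\le C\lambda/\sqrt N$.

To see this, change $s_j$ to $a$. The $j$th summand changes by $O(1)$, and by $O(|Y_j(s)|+\lambda)$ in the second case. The other summands change in total by $\langle\sum_{i\ne j}B_{ij}\partial_y\psi_i,\,c_j(a)-c_j(s_j)\rangle$, plus $O(1)$ in the first case and $O(\lambda^2)$ in the second. Take Euclidean norms over $j$, and use $\|B\|\le\lambda$ and \eqref{eq:loads}.

\item\label{f:net} \emph{Finite nets.} The map $u\mapsto e^{uQ_i(z)}c_i$ is Lipschitz and converges exponentially, uniformly in $i$. So for each $\eps>0$, the features $(e^{uQ_i(z)}c_i)_i$, $u\ge0$, have an $\eps$-net in the supremum norm whose size does not depend on $N$.
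\end{enumerate}

\section{Proof of main results (Theorems~\ref{thm:closure}--\ref{thm:global})}

We first state six lemmas, which are proved in Appendices~\ref{app:driven} and~\ref{app:proj}. We then derive the theorems from them.

\subsection{Key lemmas}

The first lemma treats the driven and original systems together. Fix $\iota\in\{0,1\}$ and a path $\zeta$, and let arm $i$ jump according to $Q_i(\zeta_t+\iota Z(s),Y_i(s))$. On families $\xi=(\xi_i)_{i\in[N]}$ of zero-sum row vectors, define
\begin{equation}\label{eq:A}
(\mathcal A_t(s)\xi)_i=\xi_iQ_i+\iota\,e_{s_i}\,\partial_zQ_i\Big[\frac1N\sum_{j}\xi_jc_j\Big],
\end{equation}
where $Q_i$ and $\partial_zQ_i$ are evaluated at $(\zeta_t+\iota Z(s),Y_i(s))$. By Cauchy--Schwarz, $\|\mathcal A_t(s)\|\le C$. Let $J_t$ be the random operator with $J_0=I$ and $\dot J_t=\mathcal A_t(S_t)J_t$, so that $\|J_t\|\le e^{Ct}$.

\begin{lemma}[Gradient representation]\label{lem:grad}
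Let $\eta=\lambda+\iota/\sqrt N$. For every $f$, $s$ and $T\ge0$,
\[
\big\|\nabla P_{0,T}f(s)-\E_s[J_T^\top\nabla f(S_T)]\big\|\le C\eta\,e^{CT}\,\E_s\big[\|\nabla f(S_T)\|^2\big]^{1/2}.
\]
\end{lemma}

\begin{lemma}[Driven systems]\label{lem:driven}
There is $\lambda_0>0$ such that for $\lambda\le\lambda_0$, all paths, all initial states, all nonconstant $f$ and all features $g$, the following hold. Write $d_t(\zeta,\zeta')=\int_0^te^{-\gamma(t-u)}|\zeta_u-\zeta_u'|\,du$.
\begin{enumerate}[label=(\alph*)]
\item $\Lip(P^\zeta_{u,t}f)\le Ce^{-\gamma(t-u)}\Lip(f)$.
\item $\E_s^\zeta\exp\big(\gamma|f(S_t)-F^f_t(\zeta)|/\Lip(f)\big)\le C$.
\item $|F^f_t(\zeta')-F^f_t(\zeta)|\le C\sqrt N\Lip(f)\,d_t(\zeta,\zeta')$.
\item The difference $\beta_t=F^{f_g}_t-M^g_t$ satisfies $|\beta_t(\zeta)|\le C\lambda$ and $|\beta_t(\zeta')-\beta_t(\zeta)|\le C\lambda\,d_t(\zeta,\zeta')$.
\end{enumerate}
\end{lemma}

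Given a deterministic path $\phi$, the \emph{system kicked by $\phi$} has generators $Q_i(Z(s)+\phi_t,Y_i(s))$. The original system is the case $\phi=0$.

\begin{lemma}[Closing the loop]\label{lem:close}
Let $\lambda\le\lambda_0$. For the system kicked by $\phi$, every initial state, every $f$ and every $t\ge0$,
\[
\E\big[(f(S_t)-F^f_t(Z+\phi))^2\big]^{1/2}\le C(1+t)^6\Lip(f),
\]
where $C$ does not depend on $\phi$.
\end{lemma}

The remaining lemmas concern projections of the original system.

\begin{lemma}[Tracking]\label{lem:track}
For each $\eps>0$ there are $C_\eps,\gamma_\eps>0$ such that for every initial state, feature $g$ and $t\ge0$,
\[
\PP\Big(\sup_{0\le v\le t}|f_g(S_v)-M^g_v(Z)|>\eps+C\lambda\Big)\le C_\eps(1+t)e^{-\gamma_\eps N}.
\]
\end{lemma}

\begin{lemma}[Linearization]\label{lem:lin}
Let $z$ be an equilibrium.
\begin{enumerate}[label=(\alph*)]
\item If $\zeta$ and $\zeta'$ stay within $r\le1$ of $z$ on $[0,t)$, then $|xU_i^\zeta(0,t)-\mu_i|\le C(r+e^{-\gamma t})$ for every distribution $x$, and
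\[
\big|M_t(\zeta')-M_t(\zeta)-(k*(\zeta'-\zeta))_t\big|\le C\int_0^t(r+\omega+e^{-\gamma u})\,e^{-\gamma(t-u)}|\zeta'_u-\zeta_u|\,du .
\]
\item Let $z$ be stable. Given $C_1,\gamma_1>0$, there are $\eps_1,C,\gamma>0$ with the following property. If bounded functions $D$ and $n\ge0$ satisfy
\[
|D_t-(k*D)_t|\le n_t+\int_0^t(\eps_1+C_1e^{-\gamma_1u})\,e^{-\gamma_1(t-u)}|D_u|\,du
\]
on an interval $[0,T]$, then $|D_t|\le n_t+C\int_0^te^{-\gamma(t-u)}n_u\,du$ on $[0,T]$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Trapping]\label{lem:trap}
Let $z$ be stable. For each $r>0$ there are $r'\in(0,r)$ and $\eps_0>0$ such that an $\eps_0$-close system started in $\Omega_z(r')$ leaves $\Omega_z(r)$ by time $t$ with probability at most $C(1+t)e^{-\gamma N}$. Here $C,\gamma$ may depend on $r$.
\end{lemma}

Below we decrease $\eps_0$ finitely many times without comment. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $Ce^{-\gamma N}$.

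\subsection{Proof of Theorem~\ref{thm:closure}}

By Lemma~\ref{lem:driven}(a) and \ref{f:int}, the values of $P^\zeta_{u,t}f$ span an interval of length at most $C\sqrt Ne^{-\gamma(t-u)}\Lip(f)$. These intervals are nested as $u$ decreases, so they shrink to a point, which defines $\Pi^\zeta_tf$. Part (b) follows from Lemma~\ref{lem:driven}(d) by sending the starting time to $-\infty$.

For part (a), choose $T=C\log N$ so that $|P^\zeta_{t-T,t}f-\Pi^\zeta_tf|\le\Lip(f)$ for all $\zeta$. Condition on $S_{t-T}$ and apply Lemma~\ref{lem:close} on $[t-T,t]$ with $\phi=0$. \qed

\subsection{Proof of Theorem~\ref{thm:local}(a)}

Let $r_0>0$ be a small constant, fixed below. By Lemma~\ref{lem:trap}, choose $r_0>r_1>r_2>2r>0$ so that the system started in $\Omega_z(r_1)$, $\Omega_z(r_2)$ or $\Omega_z(r)$ is trapped in $\Omega_z(r_0)$, $\Omega_z(r_1)$ or $\Omega_z(r_2/2)$, respectively.

\paragraph{The operator $J_T$ contracts.}
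Take $\iota=1$ and $\zeta=0$ in \eqref{eq:A}, start from $s\in\Omega_z(r_1)$, and let $T$ be a large constant. For $\|\xi\|=1$, put $\xi_t=J_t\xi$ and $D_t=N^{-1/2}\sum_j\xi_{j,t}c_j$. Let $\tilde Q_{i,u}$ denote $Q_i$ evaluated at $(Z_u,Y_i(S_u))$, and let $\tilde U_i$ be the transition matrix built from these generators. Variation of constants gives
\begin{equation}\label{eq:xi}
\xi_{i,t}=\xi_i\tilde U_i(0,t)+\frac1{\sqrt N}\int_0^te_{S_{i,u}}\,\partial_z\tilde Q_{i,u}[D_u]\,\tilde U_i(u,t)\,du .
\end{equation}
Multiply by $c_i/\sqrt N$ and sum over $i$. By \eqref{eq:forget},
\[
\Big|D_t-\int_0^t\kappa(u,t)D_u\,du\Big|\le Ce^{-\gamma t},\qquad\kappa(u,t)v\triangleq\avg e_{S_{i,u}}\,\partial_z\tilde Q_{i,u}[v]\,\tilde U_i(u,t)c_i .
\]

We have $|Z_u-z|\le r_0$ on $[0,T]$ w.o.p. On this event, \ref{f:pert} and \eqref{eq:loads} show that evaluating all rates at $(z,0)$ changes $\kappa(u,t)$ by at most $C(r_0+\lambda)e^{-\gamma(t-u)}$. The result is the projection of $S_u$ onto the bounded family $(\partial_zQ_i(z)e^{(t-u)Q_i(z)}c_i)_i$. Apply Lemma~\ref{lem:track} to a finite net of these families, and then Lemma~\ref{lem:lin}(a) and \ref{f:pert}. Take the tolerance, the mesh of the net and $\eps_0$ all below $r_0e^{-\gamma T}$. Then w.o.p.
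\[
|\kappa(u,t)-k(t-u)|\le C(r_0+e^{-\gamma u})e^{-\gamma(t-u)}\qquad\text{for all }0\le u\le t\le T,
\]
with $C,\gamma$ independent of $r_0$ and $T$. This event does not depend on $\xi$.

Fix $r_0$ small enough for Lemma~\ref{lem:lin}(b). It gives $|D_t|\le Ce^{-\gamma t}$, and then \eqref{eq:xi} gives $\|\xi_T\|\le Ce^{-\gamma T}$, with constants independent of $T$. Fix $T$ so that $\|J_T\|\le1/4$ w.o.p.

\paragraph{Gradients contract.}
By Lemma~\ref{lem:grad} and Cauchy--Schwarz,
\[
\|\nabla P_Tf\|^2\le\tfrac14P_T\|\nabla f\|^2\ \text{ on }\Omega_z(r_1),\qquad\|\nabla P_tf\|^2\le CP_t\|\nabla f\|^2\ \text{ everywhere, for }t\le T.
\]
Iterate along $S_0,S_T,S_{2T},\dots$. For every $s$ we get $\|\nabla P_tf(s)\|\le Ce^{Ct}\Lip(f)$. For $s\in\Omega_z(r_2)$, trapping gives $\|\nabla P_tf(s)\|^2\le C(e^{-\gamma t}+e^{Ct-\gamma N})\Lip(f)^2$. Let $t_N=\gamma_0N$ with $\gamma_0>0$ small. Then
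\begin{equation}\label{eq:localgrad}
\|\nabla P_tf(s)\|\le Ce^{-\gamma t}\Lip(f)\qquad\text{for }s\in\Omega_z(r_2),\ t\le t_N .
\end{equation}

\paragraph{Construction of the phase.}
Let $s,s'\in\Omega_z(r_2/2)$. The mean of a projection of $\Sigma^\alpha$ is a convex combination of its values at $s$ and $s'$. By Hoeffding's inequality and \ref{f:net}, $\Sigma^\alpha\in\Omega_z(r_2)$ w.o.p. If $f$ is an indicator, both $f$ and $P_tf$ have $\Lip\le C\sqrt N$. So \ref{f:int} and \eqref{eq:localgrad} give
\begin{equation}\label{eq:pair}
\|P_t(s,\cdot)-P_t(s',\cdot)\|_{\TV}\le CNe^{-\gamma t},\qquad t\le t_N .
\end{equation}
A sample from $\bigotimes_i\mu_i$ lies in $\Omega_z(r)$ w.o.p., so we can fix some $s_z\in\Omega_z(r)$. Define $\pi_z=P_{t_N}(s_z,\cdot)$.

Let $s\in\Omega_z(r)$. Both $P_t(s,\cdot)$ and $\pi_z$ are obtained by running the chain for time $\min\{t,t_N\}$ from laws that give mass at most $C(1+t+t_N)e^{-\gamma N}$ to the complement of $\Omega_z(r_2/2)$. So \eqref{eq:pair} implies \eqref{eq:phase}.

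\paragraph{Variance and accuracy.}
Start from $s_z$. For $t\le t_N$, the quadratic variation of the martingale $P_{t-u}f(S_u)$ gives
\[
\Var f(S_t)\le C\int_0^t\E\|\nabla P_{t-u}f(S_u)\|^2du\le C\Lip(f)^2 .
\]
Here we used \eqref{eq:localgrad} on $\Omega_z(r_2)$. Outside that set we used trapping and the bound $Ce^{Ct}\Lip(f)$, with $\gamma_0$ small. The case $t=t_N$ is the variance claim.

Let $m_t=\E Z_t$. Then $|m_t-z|\le r_0$ and $\E|Z_t-m_t|\le C/\sqrt N$ for $t\le t_N$. The process $u\mapsto\frac1N\sum_ie_{S_{i,u}}U^m_i(u,t)g_i$ has drift at most $Ce^{-\gamma(t-u)}(\lambda+|Z_u-m_u|)$ in absolute value. Hence
\begin{equation}\label{eq:mean}
|\E f_g(S_t)-M^g_t(m)|\le C(\lambda+N^{-1/2}).
\end{equation}
Also $|M_t(z)-z|\le\Delta_z+Ce^{-\gamma t}$. Take $g=c$ in \eqref{eq:mean} and apply both parts of Lemma~\ref{lem:lin} to $D=m-z$, with $r_0$ small. This gives $|m_t-z|\le C(\lambda+N^{-1/2}+\Delta_z+e^{-\gamma t})$. By \ref{f:pert} and \eqref{eq:forget}, the same bound holds for $|M^g_t(m)-\frac1N\sum_i\mu_ig_i|$. Combining this with \eqref{eq:mean} at $t=t_N$ proves \eqref{eq:acc}. \qed

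\subsection{Proof of Theorem~\ref{thm:local}(b)}

Choose $w_0$ with $\re w_0>0$ and a unit vector $v\in\mathbb C^K$ with $v^*(I-\hat k(w_0))=0$. The function $\hat k$ is analytic near the closed right half-plane and tends to zero at infinity there. So we can choose $\sigma\in(0,\re w_0)$ such that $(I-\hat k(w))^{-1}$ exists and is bounded on the line $\re w=\sigma$. Write $\|D\|_\sigma^2=\int_0^\infty e^{-2\sigma t}|D_t|^2dt$. Fix a real path $\varphi$, supported in $[0,1]$, with $|\varphi|\le1$ and $v^*\hat\varphi(w_0)\ne0$.

We will choose a small $r$ and then a large $a$. Given $r$, choose $t_0$ with $e^{-\gamma t_0}\le r$, where $\gamma$ is the constant in Lemma~\ref{lem:lin}(a). Take $\eps_0$ small enough that $\lambda$, $\omega$ and $a/\sqrt N$ are at most $r$. Let $T=\sigma^{-1}\log N$. The constants $C$ in this proof do not depend on $r$, $t_0$ or $a$.

\paragraph{Two copies.}
From the given initial state, run the original system and the system kicked by $\phi_t=aN^{-1/2}\varphi(t-t_0)$, coupled so that they agree until time $t_0$. Let $Z$ and $Z'$ be their loads. For $t\ge0$ define
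\begin{align*}
D_t&=\sqrt N\,\big(Z'_{t_0+t}+\phi_{t_0+t}-Z_{t_0+t}\big),\\
n_t&=\sqrt N\,\big(Z'_{t_0+t}-F_{t_0+t}(Z'+\phi)\big)-\sqrt N\,\big(Z_{t_0+t}-F_{t_0+t}(Z)\big).
\end{align*}
Lemma~\ref{lem:close} gives $\E|n_t|^2\le C(1+t_0+t)^{12}$. So there is a number $R$, depending on $t_0$ but not on $a$ or $N$, with $\PP(\|n\|_\sigma\le R)\ge1/2$.

\paragraph{They cannot both stay.}
Suppose $\|n\|_\sigma\le R$ and both $Z$ and $Z'$ stay within $r$ of $z$ until time $t_0+T$. The inputs $Z'+\phi$ and $Z$ stay within $2r$ of $z$ and agree before $t_0$. By Lemmas~\ref{lem:driven}(d) and~\ref{lem:lin}(a), on $[0,T]$,
\[
D-k*D=a\varphi+n+\delta,\qquad|\delta_t|\le Cr\int_0^te^{-\gamma(t-u)}|D_u|\,du .
\]
Set $D$, $n$ and $\delta$ to zero after time $T$. The equation then holds on $[0,\infty)$ with the extra term $\ell=-(k*D)\mathbf 1_{(T,\infty)}$ on the right. We have $\|\ell\|_\sigma\le C\sqrt Ne^{-\sigma T}\le C$, and $\|\delta\|_\sigma\le Cr\|D\|_\sigma$ by Young's inequality. Taking Laplace transforms,
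\begin{equation}\label{eq:laplace}
(I-\hat k(w))\hat D(w)=a\hat\varphi(w)+\hat n(w)+\hat\delta(w)+\hat\ell(w),\qquad\re w\ge\sigma .
\end{equation}
Plancherel's theorem on the line $\re w=\sigma$ gives $\|D\|_\sigma\le C(a+R+1+r\|D\|_\sigma)$. So $\|D\|_\sigma\le C(a+R+1)$ for small $r$.

Now evaluate \eqref{eq:laplace} at $w_0$ and multiply by $v^*$. The left side vanishes. Since $\re w_0>\sigma$, a Laplace transform at $w_0$ is at most $C$ times the norm $\|\cdot\|_\sigma$. Therefore
\[
a\,|v^*\hat\varphi(w_0)|\le C(R+1)+Cra .
\]
Fix $r$ with $Cr\le|v^*\hat\varphi(w_0)|/2$. This fixes $t_0$ and $R$. For a large constant $a$, the last display is false.

\paragraph{Conclusion.}
Let $p$ and $p'$ be the probabilities that $Z$ and $Z'$ leave the ball by time $t_0+T$. We have shown that $p+p'\ge1/2$. By \ref{f:gir}, $p'\le e^{Ca^2}\sqrt p$. So $p$ is bounded below by a positive constant, for every initial state. The Markov property at multiples of $t_0+T=O(\log N)$ finishes the proof. \qed

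\subsection{Proof of Theorem~\ref{thm:global}}

Fix $r>0$ below the radii in Theorem~\ref{thm:local} and below half the distance between any two equilibria. Let $\tau$ be the first time at which $S_t\in\Omega_z(r)$ for some stable $z$. The main task is to bound $\tau$.

\paragraph{Approximate solutions descend.}
Call a path $\zeta$ in the unit ball an \emph{$\eps$-solution} on an interval if $|\zeta_t-\Phi_t(\zeta)|\le\eps$ there. The functions $t\mapsto\Phi_t(\zeta)$ are uniformly Lipschitz. By \ref{f:pert}, $\Phi_t$ is continuous under bounded, locally uniform convergence. So by the Arzel\`a--Ascoli theorem, any sequence of $(1/n)$-solutions on $[-n,n]$ has a subsequence that converges locally uniformly to a solution of \eqref{eq:mf}.

Given $\rho_j\in(0,r)$, say that $\zeta$ is \emph{settled at $z_j$} at time $t$ if $|\zeta_u-z_j|\le\rho_j$ on $[t-1/\rho_j,t]$. For stable $z_j$, fix a small $\rho_j$, as specified below. We claim that the remaining $\rho_j$ and constants $\eps,T$ can be chosen so that every $\eps$-solution on $[t-T,t+T]$ has two properties.
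\begin{enumerate}[label=(\roman*)]
\item It is settled at some equilibrium at some time in $[t,t+T]$.
\item Suppose it was settled at an unstable $z_j$, and $t$ is its first later exit time from the closed ball of radius $r$ around $z_j$. Then it is settled at some $z_i$ with $i<j$ at some time in $[t,t+T]$.
\end{enumerate}
We choose the $\rho_j$ in increasing order of $j$. Suppose (ii) fails for $\rho_j=\eps=1/n$ and $T=n$, for all large $n$. Shift the exit times to $0$ and pass to a limit. We obtain a solution with $|\zeta_u-z_j|\le r$ for $u\le0$ and $|\zeta_0-z_j|=r$. By the choice of $r$, it is nonconstant and its backward limit is $z_j$. By Assumption~\ref{ass:morse}, it tends to some $z_i$ with $i<j$. The approximating paths are then settled at $z_i$ at a fixed positive time, which is a contradiction. Property (ii) is preserved when $\eps$ decreases and $T$ increases. Once all the $\rho_j$ are fixed, (i) follows in the same way, because every solution has a forward limit.

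\paragraph{Bounding $\tau$.}
By Lemma~\ref{lem:track} and \ref{f:pert}, there is a constant $t_1\ge\max_j1/\rho_j$ such that $Z$ is an $\eps$-solution on $[t_1,N]$ w.o.p. For each stable $z_j$, also apply Lemma~\ref{lem:track} to the net in \ref{f:net}, with a small tolerance $\eps'$. Suppose $Z$ is settled at a stable $z_j$ at a time $t\in[t_1,N]$. On these events, the first bound in Lemma~\ref{lem:lin}(a) gives
\[
h_{z_j}(S_t)\le C\big(\rho_j+e^{-\gamma/\rho_j}+\eps'+\lambda+\omega\big).
\]
We choose $\rho_j$, $\eps'$ and $\eps_0$ so that this is at most $r$, and then $\tau\le t$.

So by (i) and (ii), the system reaches time $\tau$ after at most $m$ stays near unstable equilibria plus a bounded amount of other time, as long as the total is below $N-T$. Each stay begins at a stopping time, and its length is controlled by Theorem~\ref{thm:local}(b). Hence $\PP_s(\tau>C\log N)\le1/2$ for every $s$. By the Markov property,
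\[
\PP_s(\tau>t)\le2e^{-\gamma t/\log N}.
\]

\paragraph{Conclusion.}
Let $p_z(s)=\PP_s(S_\tau\in\Omega_z(r))$. By the strong Markov property and \eqref{eq:phase}, the left side of \eqref{eq:global} is at most
\[
\PP_s(\tau>t/2)+\min\{1,CNe^{-\gamma t}\}+C(1+t)e^{-\gamma N}.
\]
The middle term is at most $Ce^{-\gamma t/\log N}$, which proves \eqref{eq:global}. Take $t=N^2$ and average over $s\sim\pi$ to obtain the claim about $\pi$. \qed

\section{Lemmas and proofs for driven systems}\label{app:driven}

\subsection{Proof of Lemma~\ref{lem:grad} (Gradient representation)}

Fix a time. Let $q_{ib}(s)$ be the rate at which arm $i$ jumps to $b\ne s_i$, and let $\Delta_{ib}f(s)=f(s^{i\to b})-f(s)$. The generator is $\cL f=\sum_{i,b}q_{ib}\Delta_{ib}f$. For $G=\nabla f$, put $\Gamma(G)=\sum_{i,b}q_{ib}\|\Delta_{ib}G\|^2$. We first prove
\begin{equation}\label{eq:comm}
\nabla\cL f=\cL G+\mathcal A^\top G+R,\qquad\|R\|\le C\eta\big(\|G\|+\Gamma(G)^{1/2}\big).
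\end{equation}

Let $\eta_{ij}=\iota/N+|B_{ij}|$. Every row and column of $(\eta_{ij})$ has Euclidean norm at most $\eta$. Fix $s$ and $j$, and write $s^a=s^{j\to a}$. For $i\ne j$, let $d^a_{ib}=q_{ib}(s^a)-q_{ib}(s)$. Assumption~\ref{ass:reg} gives $|d^a_{ib}|\le C\eta_{ij}q_{ib}(s)$. Decompose
\begin{align*}
\cL f(s^a)={}&\sum_{i\ne j,\,b}q_{ib}(s)\Delta_{ib}f(s^a)+\sum_bq_{jb}(s^a)\Delta_{jb}f(s^a)\\
&+\sum_{i\ne j,\,b}d^a_{ib}\Delta_{ib}f(s)+\sum_{i\ne j,\,b}d^a_{ib}\big(\Delta_{ib}f(s^a)-\Delta_{ib}f(s)\big),
\end{align*}
and center each of the four sums as a function of $a$.

The first sum gives $\cL G_j(s)$, because $G_j$ does not depend on $s_j$. The second is $(Q_jG_j)(a)+O(\eta|G_j|)$, which gives the block-diagonal part of $\mathcal A^\top G$.

For the third, put $\alpha_i=e_{s_i}\partial_zQ_i\,G_i$ and $\alpha'_i=e_{s_i}\partial_yQ_i\,G_i$. These are vectors in $\R^K$ of norm at most $C|G_i|$ that do not depend on $j$. By Taylor's formula, the third sum is
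\[
\Big\langle\frac\iota N\sum_{i\in[N]}\alpha_i+\sum_{i\in[N]}B_{ij}\alpha'_i,\ c_j(a)-c_j(s_j)\Big\rangle+O\Big(\eta|G_j|+\sum_i\eta_{ij}^2|G_i|\Big),
\]
where $\eta|G_j|$ accounts for including $i=j$. The terms with $\alpha_i$ give the rest of $\mathcal A^\top G$. The terms with $\alpha_i'$ have Euclidean norm over $j$ at most $C\lambda\|G\|$. The matrix $(\eta_{ij}^2)$ has row and column sums at most $\eta^2$, so its operator norm is at most $\eta^2$.

In the fourth sum, the bracket equals $(\Delta_{ib}G_j)(a)-(\Delta_{ib}G_j)(s_j)$. By Cauchy--Schwarz, this sum is at most $C\eta(\sum_{i,b}q_{ib}|\Delta_{ib}G_j|^2)^{1/2}$. Summing squares over $j$ proves \eqref{eq:comm}.

Now let $G_t=\nabla P_{t,T}f$. The backward equation and \eqref{eq:comm} give $(\partial_t+\cL_t)G_t=-\mathcal A_t^\top G_t-R_t$. Evaluating all functions at $S_t$,
\[
\frac d{dt}\E\|G_t\|^2=\E\big[\Gamma(G_t)-2\langle G_t,\mathcal A_t^\top G_t+R_t\rangle\big]\ge\tfrac12\E\Gamma(G_t)-C\,\E\|G_t\|^2 .
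\]
By Gronwall's inequality, $\int_0^T\E[\|G_t\|^2+\Gamma(G_t)]\,dt\le Ce^{CT}\E\|G_T\|^2$. Finally, $J_t$ is adapted and absolutely continuous, so $\frac d{dt}\E[J_t^\top G_t]=-\E[J_t^\top R_t]$. Integrate over $[0,T]$, and use $\|J_t\|\le e^{Ct}$ and the bound on $R_t$. \qed

\subsection{Proof of Lemma~\ref{lem:driven} (Driven systems)}

(a) With $\iota=0$, the operator $J_T$ is block diagonal, and $\|J_T\|\le Ce^{-\gamma T}$ by \eqref{eq:forget}. Choose $T$ so that this is at most $1/4$. Then choose $\lambda_0$ so that the error coefficient in Lemma~\ref{lem:grad} is at most $1/4$. It follows that $\Lip$ halves over every interval of length $T$, and grows by at most a constant factor over shorter intervals.

(b) By (a), the martingale $P^\zeta_{u,t}f(S_u)$ has jumps at most $C\Lip(f)$ and predictable quadratic variation at most $C\Lip(f)^2$. Apply \ref{f:bern}.

(c) Duhamel's formula reads
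\begin{equation}\label{eq:duh}
F^f_t(\zeta')-F^f_t(\zeta)=\int_0^t\E^{\zeta'}_s\Big[\sum_ie_{S_{i,u}}\big(Q_i(\zeta'_u,Y_i)-Q_i(\zeta_u,Y_i)\big)\nabla_iP^\zeta_{u,t}f(S_u)\Big]du .
\end{equation}
Use Cauchy--Schwarz over $i$ and part (a).

(d) Let $f=f_g$. Let $\bar f_u$ be the projection onto the feature $(U_i^\zeta(u,t)g_i)_i$, so that $\bar f_t=f$ and $\bar f_0(s)=M^g_t(\zeta)$. Then
\[
P^\zeta_{u,t}f-\bar f_u=\int_u^tP^\zeta_{u,v}\psi_v\,dv,\qquad\psi_v(s)\triangleq\avg e_{s_i}\big(Q_i(\zeta_v,Y_i(s))-Q_i(\zeta_v,0)\big)U^\zeta_i(v,t)g_i .
\]
By \eqref{eq:forget} and \ref{f:avg}, $|\psi_v|+\sqrt N\Lip(\psi_v)\le C\lambda e^{-\gamma(t-v)}$. This gives $|\beta_t|\le C\lambda$. Together with (a), it also gives
\[
\Lip(P^\zeta_{u,t}f-\bar f_u)\le C\lambda N^{-1/2}e^{-\gamma(t-u)} .
\]
Now make three replacements in the integrand of \eqref{eq:duh}. First replace $P^\zeta_{u,t}f$ by $\bar f_u$, using the last display. Next replace $Y_i$ by $0$, using \eqref{eq:loads} and the Lipschitz continuity of $\partial_zQ_i$. The expression inside the expectation is then a projection of $S_u$ onto a deterministic family bounded by $Ce^{-\gamma(t-u)}|\zeta'_u-\zeta_u|$. Finally replace its expectation by its mean-field response, using the bound $|\beta|\le C\lambda$.

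Each replacement costs at most $C\lambda e^{-\gamma(t-u)}|\zeta'_u-\zeta_u|$. What remains is the right side of \eqref{eq:duh} for $B=0$, which equals $M^g_t(\zeta')-M^g_t(\zeta)$. \qed

\subsection{Proof of Lemma~\ref{lem:close} (Closing the loop)}

We may assume $\Lip(f)=1$. In the kicked system, $dZ_u=b_u(S_u)\,du+d\mathcal M_u$, where
\[
b_u(s)=\avg e_{s_i}Q_i(Z(s)+\phi_u,Y_i(s))\,c_i
\]
and $\mathcal M$ is a martingale. The process $\sqrt N\mathcal M$ has bounded jumps and a bounded rate of quadratic variation. Also $|b_u|\le C$, and $\Lip(b_u)\le C/\sqrt N$ by \ref{f:avg}. Let $T=1+t$, let $R\ge C_0T^2$ for a large constant $C_0$, and let $\delta=R^{-2}$.

\paragraph{A path that tracks the load.}
Let $p_n$ be $Z_{n\delta}$ rounded to the grid $(KN)^{-1/2}\mathbb Z^K$, so that $|p_n-Z_{n\delta}|\le N^{-1/2}$. Define a path $y$ by
\[
y_u=p_n+\int_{n\delta}^uF_v^{b_v}(y+\phi)\,dv,\qquad u\in[n\delta,(n+1)\delta).
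\]
By Lemma~\ref{lem:driven}(c) and Picard iteration, this equation has a unique solution. On $[0,(n+1)\delta)$ the solution is a deterministic function $y^p$ of $p=(p_0,\dots,p_n)$. Let
\[
\tau=\inf\{u:|Z_u-y_u|>R/\sqrt N\}.
\]
Almost surely there is no jump at time $n\delta$. So if $\tau\ge n\delta$ and $n\ge1$, then $p_n$ lies within $(R+1)/\sqrt N$ of the left limit $y_{n\delta-}$, which is determined by $p_0,\dots,p_{n-1}$. Call a sequence \emph{admissible} if it starts at the deterministic point $p_0$ and meets this constraint at every step. Each step has at most $(CR)^K$ choices. So there are at most $\exp(CTR^2\log R)$ admissible sequences with $n\delta\le t$.

\paragraph{Change of measure.}
Fix an admissible $p=(p_0,\dots,p_n)$. Define $\tau_p$ like $\tau$, with the deterministic path $y^p$ in place of $y$. Let $\PP^p$ be the law of the system driven by $y^p+\phi$. By \ref{f:gir}, every event $\mathcal E$ determined by time $\min\{\tau_p,(n+1)\delta\}$ satisfies
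\begin{equation}\label{eq:com}
\PP(\mathcal E)\le e^{CR^2T}\,\PP^p(\mathcal E)^{1/2}.
\end{equation}

\paragraph{Bounding $\PP(\tau\le t)$.}
Suppose $\tau\in[n\delta,(n+1)\delta)$. Then
\[
Z_\tau-y_\tau=(Z_{n\delta}-p_n)+(\mathcal M_\tau-\mathcal M_{n\delta})+\int_{n\delta}^\tau\big(b_v(S_v)-F^{b_v}_v(y+\phi)\big)dv .
\]
The left side has norm at least $R/\sqrt N$, so one of the last two terms has norm at least $R/(3\sqrt N)$. For the martingale term, this has probability at most $Ce^{-\gamma R}$ for each $n$, by \ref{f:bern}. For the integral term, it implies that some admissible $p$ satisfies $\tau_p\in[n\delta,(n+1)\delta)$ and
\[
\frac1\delta\int_{n\delta}^{\tau_p}\sqrt N\,\big|b_v(S_v)-F^{b_v}_v(y^p+\phi)\big|\,dv\ge\frac{R^3}3 .
\]
To bound the $\PP^p$-probability of this event, extend the integral to $(n+1)\delta$, and apply Jensen's inequality and Lemma~\ref{lem:driven}(b). The probability is at most $Ce^{-\gamma R^3}$. By \eqref{eq:com} and a union bound,
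\[
\PP(\tau\le t)\le CTR^2e^{-\gamma R}+C\exp\big(CTR^2\log R-\gamma R^3\big)\le Ce^{-\gamma R}.
\]
The last step uses $T\le\sqrt{R/C_0}$ with $C_0$ large.

\paragraph{Conclusion.}
The same union bound, with Lemma~\ref{lem:driven}(b) applied to $f$, gives
\[
\PP\big(\tau>t,\ |f(S_t)-F^f_t(y+\phi)|>R^3\big)\le Ce^{-\gamma R}.
\]
On $\{\tau>t\}$, Lemma~\ref{lem:driven}(c) gives $|F^f_t(y+\phi)-F^f_t(Z+\phi)|\le CR$. So $|f(S_t)-F_t^f(Z+\phi)|$ exceeds $CR^3$ with probability at most $Ce^{-\gamma R}$, for every $R\ge C_0T^2$. Integrating this tail proves the lemma. \qed

\section{Lemmas and proofs for projections}\label{app:proj}

\subsection{Proof of Lemma~\ref{lem:track} (Tracking)}

By a union bound, it suffices to treat $v\in[n,n+1]$. We may also prove the bound with $C\eps$ in place of $\eps$, for $\eps\le1$. Choose $T$ with $e^{-\gamma T}\le\eps$, and put $t_-=\max\{n-T,0\}$. Cut $[t_-,n+1]$ into intervals of length between $\eps/2$ and $\eps$.

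The total jump rate is at most $CN$. So except with probability $C_\eps e^{-\gamma_\eps N}$, each interval contains at most $C\eps N$ jumps. On this event, $f_g(S_v)$, $M_v^g(Z)$ and $Z_v$ vary by at most $C\eps$ on each interval. In particular, $Z$ is within $C\eps$ on $[t_-,n+1]$ of one of at most $C_\eps$ deterministic step paths.

Fix such a path $\zeta$ and an endpoint $v\ge n$ of one of the intervals. Consider the process
\[
u\mapsto\avg e_{S_{i,u}}U^\zeta_i(u,v)g_i,\qquad u\in[t_-,v].
\]
Its final value is $f_g(S_v)$. Its drift is at most $Ce^{-\gamma(v-u)}(\lambda+|Z_u-\zeta_u|)$ in absolute value. Its martingale part has jumps and predictable quadratic variation at most $C/N$. By \ref{f:bern} and a union bound, all these martingale parts are at most $\eps$, except with probability $C_\eps e^{-\gamma_\eps N}$.

For the path $\zeta$ that approximates $Z$, the initial value of the process is within $C\eps$ of $M^g_v(Z)$. This follows from \ref{f:pert}, together with \eqref{eq:forget} when $t_->0$. Hence $|f_g(S_v)-M^g_v(Z)|\le C(\eps+\lambda)$. \qed

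\subsection{Proof of Lemma~\ref{lem:lin} (Linearization)}

(a) The first bound follows from \ref{f:pert} and \eqref{eq:forget}. For the second, write
\[
M_t(\zeta')-M_t(\zeta)=\int_0^t\avg e_{s_i}U_i^{\zeta'}(0,u)\big(Q_i(\zeta'_u)-Q_i(\zeta_u)\big)U_i^\zeta(u,t)c_i\,du .
\]
Replace $e_{s_i}U_i^{\zeta'}(0,u)$ by $\mu_i$, the difference of generators by $\partial_zQ_i(z)[\zeta'_u-\zeta_u]$, and $U_i^\zeta(u,t)$ by $e^{(t-u)Q_i(z)}$. Then replace the average over $i$ by the integral against $\nu$. By the first bound, Taylor's formula and \ref{f:pert}, these four steps cost at most $r+e^{-\gamma u}$, $r$, $r$ and $\omega$, each multiplied by $Ce^{-\gamma(t-u)}|\zeta'_u-\zeta_u|$.

(b) We use the Paley--Wiener theorem \cite[Chapter 2, Theorem 4.1]{GLS}. It states that if a matrix kernel $k$ is integrable on $[0,\infty)$ and $\det(I-\hat k(w))\ne0$ for $\re w\ge0$, then the resolvent $\varrho=k+k*\varrho=k+\varrho*k$ is integrable.

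Our determinant is analytic and tends to $1$ at infinity, so it has no zeros in a slightly larger half-plane. Apply the theorem to $e^{2\gamma_2t}k(t)$ with a small $\gamma_2\le\gamma_1/2$. Then $e^{2\gamma_2t}\varrho(t)$ is integrable, and the resolvent equation gives $|\varrho(t)|\le Ce^{-2\gamma_2t}$.

Let $\alpha_u=\eps_1+C_1e^{-\gamma_1u}$ and $V_t=\int_0^te^{-\gamma_2(t-u)}(n_u+\alpha_u|D_u|)\,du$. With $H=D-k*D$ we have $D=H+\varrho*H$. The hypothesis therefore gives $|D_t|\le n_t+CV_t$, and hence
\[
\dot V_t\le(C\alpha_t-\gamma_2)V_t+(1+\alpha_t)n_t .
\]
Take $\eps_1\le\gamma_2/(2C)$. Since $e^{-\gamma_1u}$ is integrable, Gronwall's inequality gives $V_t\le C\int_0^te^{-\gamma_2(t-u)/2}n_u\,du$. \qed

\subsection{Proof of Lemma~\ref{lem:trap} (Trapping)}

Let $g^u=(e^{uQ_i(z)}c_i)_i$. Work on the event of Lemma~\ref{lem:track} with tolerance $\eps$, up to time $t$, for an $\eps$-net of these features that contains $g^0=c$. For the constant path $z$,
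\begin{equation}\label{eq:shift}
|M_v^{g^u}(z)-z|=|M_{v+u}(z)-z|\le h_z(s)\le r'\qquad\text{for all }u,v\ge0 .
\end{equation}

Choose $r_*>0$ and $\eps_0$ small enough that the error bound in Lemma~\ref{lem:lin}(a), with radius $r_*$, meets the hypothesis of Lemma~\ref{lem:lin}(b). Put $D=Z-z$ and write
\[
D_v=\big(Z_v-M_v(Z)\big)+\big(M_v(Z)-M_v(z)\big)+\big(M_v(z)-z\big).
\]
Up to and including the first time that $|D|$ exceeds $r_*$, Lemma~\ref{lem:lin}(b) applies with $n=C(\eps+\lambda)+r'$. It gives $|D_v|\le C(\eps+\lambda+r')$. This is below $r_*$ when $\eps$, $\eps_0$ and $r'$ are small, so the bound holds on all of $[0,t]$.

By \ref{f:pert}, $|M^{g^u}_v(Z)-M^{g^u}_v(z)|\le C(\eps+\lambda+r')$. Together with \eqref{eq:shift} and the tracking event, this gives $h_z(S_v)\le C(\eps+\lambda+r')$ for all $v\le t$. Choose $\eps$, $\eps_0$ and $r'$ so that this is at most $r$. \qed

\end{document}
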